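# DIMENSION-FREE RECURSIVE APPROXIMATION OF THE HIGH DIMENSIONAL max FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birbil, Fang, Frenk and Zhang smooth the $n$ dimensional max function with $O(n)$ calls to a two dimensional smoothing function, at an error of order $\log n$. We remove the logarithm by letting the recursion reuse, shift and average its values and vary the smoothing parameter. Fix the Lipschitz constant of the gradient in an $\ell_p$ norm, $1\le p<\infty$. Then $O(n)$ steps give an error that is bounded in $n$ and lies within any prescribed $\varepsilon$ of the least error of all convex smoothings. This holds for every convex $C^2$ two dimensional smoothing function with bounded error whose second derivative has bounded variation. The constant in $O(n)$ depends on that function, on $p$ and on $\varepsilon$, and it is large. A bounded error is already possible with $(1+\eta)(n-1)$ steps, for every fixed $\eta>0$.

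*Key words and phrases.* smoothing methods, max function, recursive approximation, optimal smoothing, oracle complexity.

**Contents.** 1. Introduction. 2. Preliminary Results on Smoothing and Regularization. 3. Recursive Smoothing of Linear Size. 4. Examples. 5. Conclusion.

## 1. Introduction

Min-max problems and complementarity systems are often solved by replacing the max function with a smooth convex function. Many such functions are available for two arguments [7]. Birbil, Fang, Frenk and Zhang [3] extend any of them, say $f$, to $n$ arguments by composing it along a binary tree. Their main result [3, Lemma 5 and Proposition 1] bounds the error at smoothing parameter $t$ by

$$t(\log_2(n-1)+1)f(0), \tag{1.1}$$

using at most $2(n-1)$ calls to $f$.

Decreasing $t$ reduces any such error but increases the curvature. Methods should therefore be compared at the same Lipschitz constant of the gradient [2, 11]. Let this constant be $1/t$ in the Euclidean norm. Both the recursion of [3] and the entropy (log-sum-exp) function then have an error of order at least $t\log n$. The optimal error is only $t(1-1/n)/2$, and Samakhoana and Grimmer [13] characterize the functions that attain it. One is a shifted Moreau envelope, which can be evaluated in linear time by a selection algorithm [5]. However, it is not twice differentiable, and its construction does not extend a given two dimensional function. In the $\ell_\infty$ norm, a logarithmic error is unavoidable [14].

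The purpose of this paper is to show that recursion can come arbitrarily close to the best convex smoothing, in every $\ell_p$ norm with $p<\infty$. We assume that $f$ is convex and $C^2$, has bounded error, and has a second derivative of bounded variation. We keep the oracle of [3], the linear number of calls and the logarithmic number of rounds. In addition, we allow intermediate values to be reused, shifted and averaged, and each call to have its own parameter. In the Euclidean norm the error becomes at most $t(1/2+\varepsilon)$ for all $n$. The number of steps carries a large constant, so this is a complexity result rather than a practical method.

Section 2 constructs a nearly optimal smoothing with a convenient structure. Section 3 approximates it recursively and contains the main result, Theorem 1. Section 4 compares the result with known methods.

Throughout, $p\in[1,\infty)$ is fixed, $\|\cdot\|$ is the $\ell_p$ norm and $\|\cdot\|_*$ is its dual. We put

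$$\nu:=\lceil\max\{p,2\}\rceil,\qquad \beta:=1/\nu,$$

so that $\|u\|_\infty\le\|u\|_\nu\le\|u\|$. The unit simplex of $\mathbb R^n$ is $\Delta_n$, and $\nabla^2F(x)[u]$ is the second derivative of $F$ in the direction $u$. The vector $z_I$ agrees with $z$ on the index set $I$ and vanishes elsewhere.

## 2. Preliminary Results on Smoothing and Regularization

We call $F:\mathbb R^n\to\mathbb R$ a *smoothing* if it is convex, has a Lipschitz gradient, and $F-\max$ is bounded. Its error and curvature are

$$\delta(F):=\sup(F-\max)-\inf(F-\max),\qquad L(F):=\sup_{x\ne y}\frac{\|\nabla F(x)-\nabla F(y)\|_*}{\|x-y\|}.$$

For $F\in C^2$, $L(F)$ is the supremum of $\nabla^2F(x)[u]$ over all $x$ and $\|u\|\le1$. The function $F(x;t):=tF(t^{-1}x)$ has error $t\delta(F)$ and curvature $L(F)/t$. The benchmark for every method is therefore

$$Q_p(n):=\inf\{\delta(F)L(F): F\text{ is a smoothing on }\mathbb R^n\}.$$

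The conjugate $F^*$ of a smoothing has domain $\Delta_n$. Hence $\nabla F(x)\in\Delta_n$. In particular, $F$ is nondecreasing, is $1$-Lipschitz for $\|\cdot\|_\infty$, and increases by $c$ when $c$ is added to all arguments.

A *regularizer* on $\Delta_n$ is a finite lower semicontinuous function $h$ that satisfies

$$h((1-\lambda)w+\lambda w')\le(1-\lambda)h(w)+\lambda h(w')-\tfrac12\lambda(1-\lambda)\|w-w'\|_*^2 \tag{2.1}$$

for $w,w'\in\Delta_n$ and $\lambda\in[0,1]$. We write $\operatorname{osc}_nh:=\sup_{\Delta_n}h-\inf_{\Delta_n}h$ and associate with $h$ the function

$$S(x):=\max_{w\in\Delta_n}\{\langle w,x\rangle-h(w)\}. \tag{2.2}$$

This is Nesterov's construction [11]. The maximizer is unique and equals $\nabla S(x)$. Our first lemma collects known facts.

**Lemma 1.** *The function $S$ satisfies $L(S)\le1$ and $\delta(S)\le\operatorname{osc}_nh$, and $Q_p(n)$ is the infimum of $\operatorname{osc}_nh$ over all regularizers. The sequence $Q_p(n)$ is nondecreasing, with a limit $Q_p\le\nu$. Moreover, $Q_2(n)=(1-1/n)/2$.*

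*Proof.* A closed proper convex function is $1$-strongly convex if and only if its conjugate has a $1$-Lipschitz gradient for the dual norm [1, Theorem 5.26]. Also $-\sup h\le S-\max\le-\inf h$, and conversely $\operatorname{osc}_nF^*\le\delta(F)$. This proves the first sentence. Monotonicity follows by restricting $h$ to a face.

Let $w\in\Delta_n$ be positive, with $w_i\le\theta$ for $i\in I$. For $\|u\|\le1$, Hölder's inequality gives

$$\sum_{i\in I}u_i^2w_i^{1-\beta}\le\theta^\beta\sum_iu_i^2w_i^{1-2\beta}\le\theta^\beta\|u\|_\nu^2\le\theta^\beta .$$

Applying the Cauchy-Schwarz inequality to $\langle u,z_I\rangle$, we obtain

$$\|z_I\|_*^2\le\theta^\beta\sum_iz_i^2w_i^{\beta-1}. \tag{2.3}$$

With $\theta=1$ this shows that $\nu\sum_iw_i^{1+\beta}$ is a regularizer, so $Q_p(n)\le\nu$.

Finally, let $p=2$, let $w$ minimize a regularizer $h$, and choose $i$ with $w_i\le1/n$. Then $h(e_i)-h(w)\ge\frac12\|e_i-w\|^2\ge\frac12(1-1/n)$. Equality holds for $h(w)=\frac12\|w\|^2$. □

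We do not need the value of $Q_p(n)$ for other $p$. It is enough to find nearly optimal regularizers of a special form.

**Lemma 2.** *For every $m\ge2$ and $\varepsilon>0$, some symmetric polynomial $\psi$ is a regularizer on $\Delta_m$ with $\operatorname{osc}_m\psi\le Q_p(m)+\varepsilon$.*

*Proof.* Take a regularizer with oscillation below $Q_p(m)+\varepsilon/2$. Compose it with the contraction of ratio $1-\eta$ about the barycenter, and mollify in the affine hull of $\Delta_m$. The result is smooth near $\Delta_m$, has no larger oscillation, and is $(1-\eta)^2$-strongly convex. Approximate it on $\Delta_m$ in the $C^2$ norm by a polynomial, and average over all permutations. If $\eta$ and the approximation error are small, multiplication by a factor close to $1$ restores (2.1) and gives the required oscillation. □

Let $s_j(w):=\sum_iw_i^j$. For a real polynomial $P$ and $a\in[0,1]$, the formula

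$$h(w)=h_0(w)+a\sum_iw_i^{1+\beta},\qquad h_0(w):=P(s_2(w),\dots,s_d(w)), \tag{2.4}$$

makes sense in all dimensions at once. The term with coefficient $a$ is of Tsallis type, as in [4].

**Definition 1.** *A function of the form (2.4) is* admissible *if $a>0$ and, on every $\Delta_n$, $h_0$ is convex and $h$ is a regularizer.*

**Lemma 3.** *For every $\varepsilon>0$ there is an admissible $h$ with $\operatorname{osc}_nh\le Q_p+\varepsilon$ for all $n$.*

*Proof.* Let $a,\theta\in(0,1)$, and let $m$ be so large that $\kappa:=1/(\theta^2m)<1$. By Lemma 2, choose a polynomial regularizer $\psi$ on $\Delta_m$ with oscillation at most $Q_p+\varepsilon/2$. For a uniformly random map $\chi:\{1,\dots,n\}\to\{1,\dots,m\}$, put

$$Tw:=\sum_iw_ie_{\chi(i)},\qquad h_0(w):=\mathbb E\,\psi(Tw).$$

Then $h_0$ is convex on $\Delta_n$ and has oscillation at most $Q_p+\varepsilon/2$. By independence, each joint cumulant of order $j$ of $Tw$ is $s_j(w)$ times a constant independent of $n$. Moments are polynomials in cumulants, and $s_1=1$. So $h_0$ has the form required in (2.4).

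Let $w\in\Delta_n$ be positive and $\sum_iz_i=0$. Put $H:=\{i:w_i>\theta\}$, so that $|H|\le1/\theta$, and let $I$ be its complement. We claim that

$$\nabla^2h_0(w)[z]\ge\mathbb E\|Tz\|_*^2\ge(1-\kappa)^4\|z_H\|_*^2. \tag{2.5}$$

The first inequality holds because $\psi$ is a regularizer. For the second, assume $z_H\neq0$ and choose $u$ supported on $H$ with $\|u\|=1$ and $\langle u,z\rangle=\|z_H\|_*$. The event $\Omega$ that $\chi$ is injective on $H$ has probability at least $1-\kappa$. On this event $\|Tu\|=1$. Hence

$$\mathbb E(\|Tz\|_*\mid\Omega)\ge\mathbb E(\langle Tu,Tz\rangle\mid\Omega)=\|z_H\|_*+\frac1m\sum_{i\in H}u_i\sum_{j\in I}z_j\ge(1-\kappa)\|z_H\|_*.$$

Here we used $|\sum_Hu_i|\le1/\theta$ and $|\sum_Iz_j|=|\sum_Hz_j|\le\|z_H\|_*/\theta$. Jensen's inequality now gives (2.5).

By (2.3), the second term of $h$ contributes at least $a\beta\theta^{-\beta}\|z_I\|_*^2$ to $\nabla^2h(w)[z]$. The Cauchy-Schwarz inequality yields

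$$\|z\|_*^2\le(\|z_H\|_*+\|z_I\|_*)^2\le\mu\,\nabla^2h(w)[z],\qquad\mu:=(1-\kappa)^{-4}+\frac{\theta^\beta}{a\beta}.$$

Thus $\mu h$ is a regularizer on every $\Delta_n$, with oscillation at most $\mu(Q_p+\varepsilon/2+a)$. Choose first $a$ small, then $\theta$ small, and then $m$ large. This makes $\mu$ as close to $1$ as desired, and $\mu h$ is the required function. □

For an admissible $h$, we use the letter $S$ for (2.2) in every dimension. The next lemma shows that $S$ is governed by its largest arguments. Truncation to the largest arguments is used for quadratic smoothing in [12].

**Lemma 4.** *Let $h$ be admissible, $x\in\mathbb R^n$ and $1\le K\le n$.*

(1) *If $x'$ consists of the $K$ largest entries of $x$, then $0\le S(x)-S(x')\le CK^{-\beta}$, where $C$ depends only on $P$.*

(2) *If $\eta\ge0$ and at least $K$ entries satisfy $x_j\ge x_b-\eta$, then $(\partial_bS(x))^\beta\le K^{-\beta}+\eta/a$.*

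(3) *If $G$ is convex and differentiable and $|G-S|\le\gamma$ everywhere, then $\|\nabla G(x)-\nabla S(x)\|_*\le2\sqrt\gamma$.*

*Proof.* Let $w=\nabla S(x)$.

(1) The lower bound follows by restriction to a face. Assume $x_1\ge\dots\ge x_n$. By symmetry of $h$ and uniqueness of the maximizer, $w_1\ge\dots\ge w_n$. Form $w'$ by removing the mass of the coordinates $i>K$ and spreading it evenly over the first $K$. Then $\langle w',x\rangle\ge\langle w,x\rangle$, and $|w_i'-w_i|\le1/K$ for all $i$. It follows that $|s_j(w')-s_j(w)|\le2j/K$ for $j\ge2$. The second term of $h$ increases by at most $\frac2K\sum_{i\le K}(w_i')^\beta\le2K^{-\beta}$. Since $P$ is Lipschitz on $[0,1]^{d-1}$, the upper bound follows.

(2) One of these $K$ indices has $w_j\le1/K$. We may assume $w_b>w_j$. The convex function $h_0$ is unchanged when $w_b$ and $w_j$ are exchanged, so its derivative at $w$ in the direction $e_j-e_b$ is nonpositive. This direction is feasible, and optimality of $w$ gives

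$$\eta\ge x_b-x_j\ge a(1+\beta)(w_b^\beta-w_j^\beta).$$

(3) For every $u$, convexity of $G$ and $L(S)\le1$ give

$$\langle\nabla G(x)-\nabla S(x),u\rangle\le G(x+u)-G(x)-\langle\nabla S(x),u\rangle\le2\gamma+\tfrac12\|u\|^2.$$

Subtract $\frac12\|u\|^2$ and maximize over $u$. □

## 3. Recursive Smoothing of Linear Size

We begin with the assumptions on the two dimensional function and the rules of the recursion.

**Definition 2.** *A* kernel *is a convex $C^2$ function $f:\mathbb R^2\to\mathbb R$ such that $f-\max$ is bounded and the second derivative of $\varphi(s):=f(0,s)$ has bounded variation on $\mathbb R$.*

We then have $f(y_1,y_2)=y_1+\varphi(y_2-y_1)$, and $\varrho:=\varphi''$ is a bounded probability density. Its first absolute moment is finite because $\varphi(s)-\max\{s,0\}$ is bounded. This is the density representation of [7]. The bounded variation condition holds whenever $\varrho$ is unimodal. In particular, the Chen-Harker-Kanzow-Smale (CHKS) function and the two dimensional entropy function are kernels.

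**Definition 3.** *An $f$-recursion starts from $x_1,\dots,x_n$ and performs a fixed finite sequence of* steps. *Each step takes two earlier quantities $y_1,y_2$ and forms either*

(1) *$f(y_1,y_2;t)$ for a fixed $t>0$ (an* oracle step*), or*

(2) *$(1-\lambda)y_1+\lambda y_2$ for a fixed $\lambda\in[0,1]$ (an* averaging step*).*

*Fixed constants may be added to the inputs and the output of a step. The last quantity is the value of the recursion. The* height *is the largest number of oracle steps on a path from a variable to the output.*

Every quantity in a recursion is a convex $C^2$ function of $x$ with gradient in $\Delta_n$. If $F$ is an $f$-recursion, then so is $F(\cdot\,;t)$, with the same number of steps and the same height.

Let $g(x;\tau):=\tau\ln\sum_ie^{x_i/\tau}$. A recursion with the kernel $g(y_1,y_2;1)$ is called an *entropy recursion*. In $q$ variables, $g(\cdot\,;\tau)$ is an entropy recursion with $q-1$ steps and height $\lceil\log_2q\rceil$. We first show that every kernel can imitate the entropy kernel, second derivatives included.

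**Lemma 5.** *Let $f$ be a kernel and $R\ge1$. Let $E$ be an entropy recursion with $N$ steps, with at most $R$ steps on each path, and with all parameters in $[1/R,R]$. Then there is an $f$-recursion $\tilde E$ of the same height, with at most $C_fR^{16}N$ steps, such that for all $x$ and $u$*

$$|\tilde E(x)-E(x)|\le R^{-1},\qquad|\nabla^2\tilde E(x)[u]-\nabla^2E(x)[u]|\le R^{-1}\|u\|_\infty^2.$$

*Proof.* Put $\ell(s):=\ln(1+e^s)$, and note that $0\le\ell''\le1/4$ and $|\ell'''|\le1$. For an integer $J\ge2$, let $t:=J^{-1/2}$, $v_j:=\ln(j/(J+1-j))$ and

$$\tilde\ell(s):=\frac1J\sum_{j=1}^Jt\varphi\Big(\frac{s-v_j}t\Big).$$

Let $\Phi$ be the distribution function of the uniform measure on $v_1,\dots,v_J$. Then $|\Phi-\ell'|\le1/J$ everywhere, and $|\Phi(s)-\ell'(s)|\le e^{-|s|}$ for $|s|>\ln J$. Since $\tilde\ell(s)$ is within $O(t)$ of $\int_{-\infty}^s\Phi$, we get

$$|\tilde\ell-\ell|\le O(t)+(2\ln J+2)/J.$$

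Next, $\tilde\ell''=\varrho_t*d\Phi$, where $\varrho_t(s):=\varrho(s/t)/t$. Integration by parts shows that $\tilde\ell''$ is within $V/(tJ)$ of $\varrho_t*\ell''$, where $V$ is the total variation of $\varrho$. In turn, $\varrho_t*\ell''$ is within $t\int|v|\varrho(v)\,dv$ of $\ell''$. Thus $\tilde\ell-\ell$ and its second derivative are uniformly $O(J^{-1/2})$. By Taylor's formula, so is its first derivative. We choose $J=O(R^{16})$ so that all three are at most $\eta:=R^{-8}/27$.

Replace each entropy step $y_1+\tau\ell((y_2-y_1)/\tau)$ by

$$y_1+\tau\tilde\ell\Big(\frac{y_2-y_1}\tau\Big)=\frac1J\sum_{j=1}^Jf(y_1,y_2-\tau v_j;\tau t).$$

This takes $2J-1$ steps and preserves the height. Steps are $1$-Lipschitz for $\|\cdot\|_\infty$, so every quantity of $E$ changes by at most $R^2\eta$.

Fix $x$ and $\|u\|_\infty\le1$, and let primes on quantities denote derivatives in the direction $u$. Before and after the replacement, each step satisfies

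$$y'=(1-r)y_1'+ry_2',\qquad y''=(1-r)y_1''+ry_2''+c\,(y_2'-y_1')^2, \tag{3.1}$$

where $r\in[0,1]$ and $c\ge0$ are the first two derivatives of the step with respect to $y_2$. In both recursions $|y'|\le1$. In $E$ we have $c\le R/4$, and hence $0\le y''\le R^2$.

The difference $y_2-y_1$ changes by at most $2R^2\eta$. So $r$ and $c$ each change by at most $R\eta+2R^4\eta\le3R^4\eta$. By (3.1) and induction along paths, $y'$ changes by at most $6R^5\eta$. The change in $y''$ therefore exceeds the larger of the changes in $y_1''$ and $y_2''$ by at most

$$3R^6\eta+12R^4\eta+12R^6\eta\le27R^6\eta.$$

At the output it is at most $27R^7\eta=1/R$. □

In the next three lemmas, $f$ is a kernel, $h$ has the form (2.4), and $S$ is given by (2.2). The constants $C$ and the threshold $k_0\ge2$ may depend on $f$, $p$ and $P$. The exponents $c_1,c_2,c_3$ depend only on $p$ and $d$. None of them depends on $a$ or on the dimension. For an integer $k$, we call an $f$-recursion $F$ *$k$-accurate* if

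$$\sup|F-S|\le1/k\qquad\text{and}\qquad L(F)\le1+1/k.$$

We first construct an accurate recursion of polynomial size. The construction combines log-sum-exp approximation of convex functions [6] with smoothed dynamic programming [10]. To bound its curvature we use the following inequality of Halikias, Klartag and Slomka [8, Theorem 1.2]. If $\alpha_1,\dots,\alpha_4:\mathbb Z^r\to[0,\infty)$ satisfy

$$\alpha_1(z)\alpha_2(z')\le\alpha_3\Big(\Big\lfloor\frac{z+z'}2\Big\rfloor\Big)\,\alpha_4\Big(\Big\lceil\frac{z+z'}2\Big\rceil\Big)$$

for all $z,z'$, with componentwise rounding, then

$$\Big(\sum\alpha_1\Big)\Big(\sum\alpha_2\Big)\le\Big(\sum\alpha_3\Big)\Big(\sum\alpha_4\Big). \tag{3.2}$$

**Lemma 6.** *Let $m\ge2$ and $k\ge k_0$, and suppose that $h$ is a regularizer on $\Delta_m$. Then there is a $k$-accurate $f$-recursion in $m$ variables with at most $(mk)^{c_1}$ steps and height at most $C\ln^2(mk)$.*

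*Proof.* Put $R:=mk$, $\tau:=R^{-2}$, $M:=R^{15}$ and $\Gamma:=\Delta_m\cap M^{-1}\mathbb Z^m$. Define

$$\omega_x(w):=\langle w,x\rangle-h(w),\qquad E(x):=\tau\ln\sum_{w\in\Gamma}e^{\omega_x(w)/\tau}.$$

By (2.4), $|h(w)-h(w')|\le C\|w-w'\|_1$ on $\Delta_m$.

*Values.* Round the maximizer in (2.2) down to the grid, and give the remaining mass to a largest coordinate of $x$. The linear term does not decrease. Since $|\Gamma|\le(M+1)^m$, we obtain

$$-Cm/M\le E(x)-S(x)\le\tau m\ln(M+1)=\frac{\ln(R^{15}+1)}{Rk}.$$

Thus $|E-S|\le1/(2k)$ for $k\ge k_0$.

*Curvature.* Encode $w\in\Gamma$ by $M(w_1,w_1+w_2,\dots,w_1+\dots+w_{m-1})$. The codes are exactly the nondecreasing sequences in $\{0,\dots,M\}^{m-1}$. For $w,w'\in\Gamma$, the floor and the ceiling of the midpoint of their codes therefore encode points $w^-,w^+\in\Gamma$. These satisfy $w^-+w^+=w+w'$, and each lies within $1/(2M)$ of $(w+w')/2$ in every coordinate. By (2.1),

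$$h(w^-)+h(w^+)\le h(w)+h(w')-\tfrac14\|w-w'\|_*^2+Cm/M.$$

As $\langle w-w',u\rangle-\frac14\|w-w'\|_*^2\le\|u\|^2$, it follows that

$$\omega_{x+u}(w)+\omega_{x-u}(w')\le\omega_x(w^-)+\omega_x(w^+)+\|u\|^2+Cm/M.$$

Divide by $\tau$, exponentiate, and extend the resulting functions by zero outside the set of codes. Then (3.2) gives

$$E(x+u)+E(x-u)-2E(x)\le\|u\|^2+Cm/M. \tag{3.3}$$

Let $\|v\|=1$. The third derivative of $E$ along $v$ is $\tau^{-2}$ times the third central moment of $\langle w,v\rangle\in[-1,1]$ under a probability measure on $\Gamma$. Its absolute value is therefore at most $2\tau^{-2}$. Taylor's formula and (3.3), with $u=sv$ and $s=R^{-6}$, yield

$$\nabla^2E(x)[v]\le1+\frac{Cm}{Ms^2}+\frac s{\tau^2}\le1+\frac{C+1}{R^2}\le1+\frac1{2k}.$$

*Size.* Let $I$ be an interval of indices. The *type* of a vector $l\in\mathbb Z_{\ge0}^I$ with $\sum l_i\le M$ is $\sigma=(\sum l_i,\sum l_i^2,\dots,\sum l_i^d)$. There are at most $(M+1)^{d^2}$ types. For each nonzero type that occurs on $I$, put

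$$U_{I,\sigma}:=\frac{\tau M}{\sigma_1}\ln\sum_{l\text{ of type }\sigma}\exp\Big(\frac1\tau\sum_{i\in I}\Big(\frac{l_i}Mx_i-a\Big(\frac{l_i}M\Big)^{1+\beta}\Big)\Big).$$

If $I=\{i\}$, this is $x_i$ plus a constant. Otherwise, split $I$ into two nearly equal intervals $I'$ and $I''$. Then $U_{I,\sigma}$ is obtained by applying $g(\cdot\,;\tau M/\sigma_1)$ to the averages

$$\frac{\sigma_1'}{\sigma_1}U_{I',\sigma'}+\frac{\sigma_1''}{\sigma_1}U_{I'',\sigma''},$$

where $\sigma',\sigma''$ run over the occurring types with $\sigma'+\sigma''=\sigma$. A summand with weight zero is omitted. Finally, $E$ is obtained by applying $g(\cdot\,;\tau)$ to the quantities

$$U_{\{1,\dots,m\},\sigma}-P(\sigma_2/M^2,\dots,\sigma_d/M^d),\qquad\sigma_1=M.$$

Hence $E$ is an entropy recursion of height $O(\ln^2R)$ with at most $R^c$ steps, for some $c=c(d)\ge13$. Its parameters lie in $[R^{-2},R^{13}]$. Lemma 5, with $R^c$ in place of $R$, completes the proof. □

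The next lemma is the central step. We partition the variables into blocks and replace each block by a very sharp approximation of its maximum. This causes little error, but it creates large curvature when a block contains a near tie. We therefore average over several partitions. Most of them separate the largest variables, and in those, a block with a near tie has very small weight. The partitions come from polynomials over a finite field, as in the codes of Kautz and Singleton [9].

**Lemma 7.** *Let $h$ be admissible, $k\ge\max\{k_0,1/a\}$ and $D:=k^{8\nu+9}$. Let $m$ be a power of two with $D\le m\le n\le2^km$. Suppose that $G$ is a $k^{8\nu}$-accurate $f$-recursion in $m$ variables with $N$ steps. Then there is a $k$-accurate $f$-recursion in $n$ variables with at most $k^{c_2}(n+N)$ steps. Its height exceeds that of $G$ by at most $\lceil\log_2(n/m)\rceil$.*

*Proof.* *Partitions.* Let $q:=\lceil n/m\rceil\le2^k$, and let $\mathbb F$ be the field with $m$ elements. Choose a set $\Pi$ of $q$ polynomials over $\mathbb F$, including $0$, that have degree at most $k$ and zero constant term. Label the variables by $n$ distinct polynomials from $\mathbb F+\Pi$, including all constants.

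Fix $D$ distinct points of $\mathbb F$. Each point partitions the variables according to the value of their label at that point. Every such partition has $m$ nonempty blocks of size at most $q$. Two variables share a block in at most $k$ of the partitions.

*Block functions.* Call a block *clear* at $x$ if its largest entry exceeds each of its other entries by at least $2k^{-5}$. On a block, $g(\cdot\,;k^{-6})$ exceeds the maximum by at most $k^{-5}$. Its second derivative in the direction $u$ is $k^6$ times the variance of $u_i$ under weights proportional to $e^{k^6x_i}$. This variance is at most $\|u\|_\infty^2$. In a clear block, the entries other than the largest have total weight at most $2^ke^{-2k}\le e^{-k}$, so the variance is at most $4e^{-k}\|u\|_\infty^2$.

Lemma 5 with $R=k^6$ now gives, for each block, an $f$-recursion $B$ with at most $Ck^{96}$ steps per variable, such that

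$$-k^{-5}\le B-\max\le2k^{-5}, \tag{3.4}$$

$$\nabla^2B[u]\le2k^6\|u\|_\infty^2\ \text{ always},\qquad\nabla^2B[u]\le k^{-2}\|u\|_\infty^2\ \text{ if the block is clear}. \tag{3.5}$$

Let $y^{(j)}(x)\in\mathbb R^m$ collect the values of these functions for the $j$th partition, and set

$$F(x):=\frac1D\sum_{j=1}^DG(y^{(j)}(x)).$$

This recursion has at most $D(Ck^{96}n+N+1)\le k^{c_2}(n+N)$ steps, and it has the stated height.

Fix $x$ and put $K:=k^{4\nu}$, so that $K^{-\beta}=k^{-4}$. Call the indices of the $K$ largest entries *leaders*, breaking ties arbitrarily, and let $\xi$ be the $K$th largest entry. A partition is *good* if the leaders lie in different blocks. The fraction of partitions that are not good is at most $K^2k/D=k^{-8}$.

*Values.* In a good partition, the $K$ largest block maxima are the $K$ largest entries of $x$. Apply Lemma 4(1) to $x$ and to the vector of block maxima. Together with (3.4) and the accuracy of $G$, this gives

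$$|G(y^{(j)}(x))-S(x)|\le Ck^{-4}.$$

In every partition this difference is at most $C$, because $|S-\max|$ is bounded independently of the dimension. Hence $|F(x)-S(x)|\le C(k^{-4}+k^{-8})\le1/k$.

*Curvature.* Fix $\|u\|\le1$ and one partition. Write $y:=y^{(j)}(x)$ and $w:=\nabla G(y)\in\Delta_m$. Let $B_b$ be the function of block $b$, and let $u^b$ be the part of $u$ in that block. By the chain rule,

$$\nabla^2(G\circ y^{(j)})(x)[u]=\nabla^2G(y)[v]+\sum_bw_b\nabla^2B_b[u^b],\qquad v_b:=\langle\nabla B_b,u^b\rangle. \tag{3.6}$$

Since $|v_b|\le\|u^b\|_\infty$ and the blocks are disjoint, $\|v\|\le1$. The first term is therefore at most $1+k^{-8\nu}$. By (3.5), the sum is always at most $2k^6$, and the clear blocks contribute at most $k^{-2}$ to it.

Suppose that the partition is good and block $b$ is not clear. Two of its entries lie within $2k^{-5}$ of its maximum, and at most one of them belongs to a leader. Its maximum is thus at most $\xi+2k^{-5}$, and (3.4) gives $y_b\le\xi+4k^{-5}$. The $K$ blocks that contain leaders have values at least $\xi-k^{-5}$. Lemma 4(2) and $1/a\le k$ now give

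$$(\partial_bS(y))^\beta\le k^{-4}+5k^{-5}/a\le6k^{-4}.$$

By Lemma 4(3), $w_b\le\partial_bS(y)+2k^{-4\nu}$, and hence $w_b^\beta\le8k^{-4}$. Let $\sum'$ denote summation over the blocks that are not clear. Since $\nu\ge2$ and $\sum'w_b\le1$, Jensen's inequality yields

$${\sum}'w_b\|u^b\|_\infty^2\le\Big({\sum}'w_b\|u^b\|_\infty^\nu\Big)^{2\beta}\le64k^{-8}\|u\|_\nu^2\le64k^{-8}.$$

So the sum in (3.6) is at most $129k^{-2}$ for a good partition. Averaging over all partitions, we conclude that

$$\nabla^2F(x)[u]\le1+k^{-8\nu}+129k^{-2}+2k^6k^{-8}\le1+1/k.\qquad\square$$

Lemma 7 reduces the dimension by a factor exponential in $k$, while all its costs are polynomial in $k$. Iterating it therefore gives linear size. A similar geometric decay of costs underlies Spielman's linear size codes [15].

**Lemma 8.** *Let $h$ be admissible, $n\ge2$ and $k\ge\max\{k_0,1/a\}$. Then there is a $k$-accurate $f$-recursion in $n$ variables with at most $k^{c_3}n$ steps and height at most $\log_2n+C(\ln k+\ln\ln3n)^2$.*

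*Proof.* Put $A:=8\nu$ and $D:=k^{A+9}$. Choose $c_3\ge c_2+1$ so that

$$k^{c_2}\big(1+(2Dk^A)^{c_1}\big)\le k^{c_3}\quad\text{for all }k\ge2.$$

Then enlarge $k_0$ so that $k^{Ac_3}\le2^{k-1}$ for all $k\ge k_0$. We construct the recursion by induction on $n$, for all permitted $k$ simultaneously.

If $n\le2D$, we use Lemma 6. Otherwise, let $m$ be the least power of two with $m\ge\max\{D,2^{-k}n\}$. Then $D\le m<n\le2^km$, and we apply Lemma 7 with one of the following choices of $G$.

If $m<2D$, we take $G$ from Lemma 6. The number of steps is then at most $k^{c_2}(n+(2Dk^A)^{c_1})\le k^{c_3}n$.

If $m\ge2D$, then $m<2^{1-k}n$, and we take $G$ from the induction hypothesis. The number of steps is at most

$$k^{c_2}(n+k^{Ac_3}m)\le2k^{c_2}n\le k^{c_3}n.$$

For the height, observe that the construction is a chain of applications of Lemma 7 that ends with Lemma 6. All intermediate dimensions are powers of two, so the contributions of Lemma 7 add up to at most $\lceil\log_2n\rceil$. The induction hypothesis is invoked only when the current accuracy parameter is below $\log_2n$. Hence Lemma 6 is used with dimension and accuracy parameter bounded by a fixed power of $\max\{k,\log_2n\}$. This gives the stated height. □

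We can now replace (1.1) by a bound that is optimal up to $\varepsilon$.

**Theorem 1.** *Let $f$ be a kernel, $1\le p<\infty$ and $0<\varepsilon<1$. There is a constant $C=C(f,p,\varepsilon)$ with the following property. For every $n\ge2$ there is an $f$-recursion $F$, with at most $Cn$ steps and height at most $\log_2n+C(\ln\ln3n)^2$, such that for all $x,y\in\mathbb R^n$ and $t>0$*

$$0\le F(x;t)-\max_ix_i\le t\,(Q_p(n)+\varepsilon), \tag{3.7}$$

$$\|\nabla F(x;t)-\nabla F(y;t)\|_*\le t^{-1}\|x-y\|. \tag{3.8}$$

*Here $Q_p(n)\le\lceil\max\{p,2\}\rceil$, and no convex function satisfying (3.8) has error below $tQ_p(n)$. For $p=2$ we have $Q_2(n)=(1-1/n)/2$, and for fixed $f$ the constant $C$ is bounded by a polynomial in $1/\varepsilon$.*

*Proof.* The assertions about $Q_p(n)$ follow from its definition and Lemma 1. It suffices to find $F$ with $\delta(F)L(F)\le Q_p(n)+\varepsilon$. Rescaling $F$ and adding a constant then gives (3.7) and (3.8).

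Choose $n_0$ with $Q_p(n_0)\ge Q_p-\varepsilon/4$. By Lemma 3 there is one admissible $h$ with $\operatorname{osc}_nh\le Q_p(n)+\varepsilon/2$ for all $n\ge n_0$. For these $n$, the recursion of Lemma 8 satisfies

$$\delta(F)L(F)\le\Big(Q_p(n)+\frac\varepsilon2+\frac2k\Big)\Big(1+\frac1k\Big). \tag{3.9}$$

Since $Q_p(n)\le\nu$, a single $k$ makes this at most $Q_p(n)+\varepsilon$ for all $n\ge n_0$.

For each of the finitely many $n<n_0$, Lemma 2 gives a symmetric polynomial regularizer with oscillation at most $Q_p(n)+\varepsilon/2$. Symmetric polynomials are polynomials in the power sums, so this regularizer has the form (2.4) with $a=0$. Lemma 6 again gives (3.9) for all large $k$. We enlarge $C$ to cover these finitely many recursions.

For $p=2$, take $h(w)=\frac12s_2(w)+\frac\varepsilon4\sum_iw_i^{3/2}$ in every dimension. This function is admissible, $\operatorname{osc}_nh\le Q_2(n)+\varepsilon/4$, and its polynomial $P$ does not depend on $\varepsilon$. Lemma 8 with $k=\max\{k_0,\lceil16/\varepsilon\rceil\}$ gives the polynomial bound on $C$. □

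Suppose, as in [3], that the oracle also returns the gradient and the Hessian of $f(\cdot\,;t)$. By the chain rule, the gradient and the Hessian of $F(\cdot\,;t)$ then also require $O(n)$ oracle calls.

Any recursion that depends on all $n$ variables has at least $n-1$ steps. If we give up the optimal constant, an arbitrarily small proportion of additional steps is enough to remove the logarithm.

**Proposition 1.** *Let $f$ be a kernel, $1\le p<\infty$ and $\eta>0$. There is a constant $C'=C'(f,p,\eta)$ such that, for every $n\ge2$, some $f$-recursion with at most $(1+\eta)(n-1)$ steps satisfies (3.8) and*

$$0\le F(x;t)-\max_ix_i\le C't.$$

*Proof.* Let $C$ be the constant of Theorem 1 for $\varepsilon=1/2$, and put $b:=\lceil2C/\eta\rceil$. Let $B$ be a binary tree of calls to $f$ on fewer than $2b$ variables. Since $f-\max$ and $\varrho$ are bounded, (3.1) and induction give

$$|B-\max|\le C_1,\qquad\nabla^2B[u]\le C_1\|u\|_\infty^2,$$

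with $C_1=C_1(f,b)$. After rescaling and shifting, this settles the case $n<2b$.

For $n\ge2b$, split the variables into $m:=\lfloor n/b\rfloor$ nonempty blocks of size below $2b$. Apply such a tree to each block, and apply the recursion of Theorem 1 to the $m$ results. The number of steps is at most

$$n-m+Cm\le n-1+\eta n/2\le(1+\eta)(n-1).$$

The error is at most $\nu+\frac12+2C_1$. By the chain rule (3.6), the curvature is at most $1+C_1$. Rescaling and shifting complete the proof. □

With $\eta=1$, this stays within the budget of $2(n-1)$ calls in [3], even when averaging steps are counted as calls.

## 4. Examples

The following comparisons are analytic. No numerical experiments are involved.

**Example 1.** *Let $p=2$ and $n=2^j$, and take the CHKS kernel*

$$f(x_1,x_2)=\tfrac12\Big(x_1+x_2+\sqrt{(x_1-x_2)^2+1}\Big).$$

Here $f(0)=1/2$, $\varrho(s)=\frac12(1+s^2)^{-3/2}$ and $L(f)=1$. The function $f_{1,n}$ of [3] is a complete binary tree, so $f_{1,n}(0)=j/2$. As $x_3,\dots,x_n\to-\infty$, it converges to $f(x_1,x_2)$. Hence $\inf(f_{1,n}-\max)=0$ and $L(f_{1,n})\ge1$. The logarithm in (1.1) is therefore a property of that recursion and cannot be removed by a better analysis.

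The entropy function $g(\cdot\,;1)$ has error $\ln n$ and curvature $1/2$. Table 1 compares the methods after scaling each to curvature $1/t$.

| Method | Error | Regularity | Evaluation |
|---|---|---|---|
| Recursion of [3], CHKS kernel | at least $\frac t2\log_2n$ | analytic | $n-1$ steps |
| Entropy function | $\frac t2\ln n$ | analytic | $n-1$ steps |
| Moreau envelope (optimal) | $\frac t2(1-\frac1n)$ | not $C^2$ | $O(n)$ time, by selection |
| Theorem 1, CHKS kernel | at most $\frac t2(1-\frac1n)+\varepsilon t$ | analytic | $n\,\mathrm{poly}(1/\varepsilon)$ steps |

Table 1. Errors at Euclidean curvature $1/t$.

The function in the last row is a fixed sequence of arithmetic operations and square roots, with no comparisons or root finding.

**Example 2.** *Consider the problem of minimizing $\max_i(Az+b)_i$ over $z$, where $A$ has $n$ rows and $\|Az\|_p\le M\|z\|_2$ for some $p<\infty$.*

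For a tolerance $\gamma>0$, take $F$ from Theorem 1 and $t=\gamma/(Q_p(n)+\varepsilon)$. Then $z\mapsto F(Az+b;t)$ is a convex $C^2$ function within $\gamma$ of the objective. Its Hessian has spectral norm at most $M^2(Q_p(n)+\varepsilon)/\gamma$, which is bounded independently of $n$. The corresponding guarantee for the entropy function is of order $M^2\ln n/\gamma$.

## 5. Conclusion

For every kernel and every $\ell_p$ norm with $p<\infty$, a recursion of linear size with averaging steps comes within $\varepsilon$ of the best convex smoothing of the max function. In particular, the logarithmic factor in the error bound of [3] can be removed without increasing the order of the number of oracle calls.

Two questions remain open. First, the constants in our construction are far too large for computation, and for $p\ne2$ we give no explicit dependence on $\varepsilon$. A small recursion with a dimension-free error would be of practical interest. Second, we do not know whether the number of steps per variable must grow as $\varepsilon\downarrow0$ when each step may use its own two dimensional function.
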